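# Termination and Continuity of Greedy Growing by a Covering Argument

Claude

*Autonomous unpublished manuscript*

**Abstract**—Greedy growing builds a tree-structured vector quantizer by repeatedly splitting the leaf that offers the largest drop in distortion per unit of rate. For a source with a density and bounded support, Nobel and Olshen proved that the distortion tends to zero, that growth under a rate constraint terminates uniformly, and that the resulting trees are structurally consistent. We give a short, self-contained proof of all these results. It rests on one counting argument: a greedy tree whose distortion exceeds a given level has depth at most a covering number of the support. The proof needs only a continuous, strictly increasing distortion function and weak convergence of the input distributions.

**Index Terms**—Tree-structured vector quantizers, greedy algorithms, covering numbers, weak convergence.

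## I. INTRODUCTION

A tree-structured vector quantizer (TSVQ) encodes a vector through a succession of two-way nearest neighbor decisions. The greedy growing algorithm of Riskin and Gray [12] and Balakrishnan [1] designs such a quantizer one split at a time. Since an infinite tree can have finite expected depth, it is not obvious that a rate constraint ever stops the algorithm. Nor is it obvious that trees grown from data resemble trees grown from the source.

Nobel and Olshen [10] settled both questions for sources with a density and bounded support. This paper reproves Theorems 1–5 of [10], starting from two observations. While the distortion is large, every split made by the algorithm has a large gain. A split with a large gain cuts each child off from at least one more member of a fixed finite cover of the support. Hence no branch can grow long until the distortion is small.

### A. Relation to Previous Work

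The only proof of these theorems known to us is that of [10]. There, termination comes from extracting convergent labels along an infinite branch. Vanishing distortion is deduced from a separate theorem of Nobel [9] about a different splitting rule, and uniform termination from compactness in a space of infinite sequences. The continuity theory uses a differentiation argument placing centroids in the interior of their regions, a notion of convergence for convex sets, and uniform laws for bracketing classes. None of these is needed below.

Several ideas are borrowed. The count in Lemma 3 is a quantitative form of an observation in [10, Lemma 4], that a well-separated pair of labels cannot nearly repeat along a branch. Deriving consistency from the fact that limits of trajectories are trajectories is also the plan of [10], and has precedents in Pollard [11] and Sabin and Gray [13]. Lemma 1 b) is Lloyd's condition [6], and Lemma 5 a) is the usual stability of optimal centers (see [11], [5]).

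Lemma 2 uses the averaging argument familiar from greedy submodular optimization [8]. Luschgy and Pagès [7] use an inequality of the same kind for greedy codebooks without tree structure. We have not been able to consult [9] directly, and claim no novelty for Lemma 2.

Other work treats different trees: random projection trees [3], subtrees of a prescribed partition tree [2], and axis-parallel trees that stop at cells of small mass [4].

### B. Summary of Results

Sections II and III give definitions and two elementary lemmas. Section IV proves the depth bound and deduces that the distortion vanishes and the rate diverges (Theorem 1). Section V states uniform termination, structural consistency, and its empirical version (Theorems 2–4), which are proved in Sections VI and VII.

The theorems are numbered as in [10], except that our Theorem 3 also includes the stronger Theorem 5 of that paper. Beyond elementary analysis and measure theory, we use only the ergodic theorem, and that only for Theorem 4.

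## II. PRELIMINARIES

Fix a compact convex set $K\subset\mathbb R^k$. All measures below are finite Borel measures concentrated on $K$, and a *distribution* is such a measure of mass one. Any probability distribution with bounded support is covered by a suitable choice of $K$.

### A. TSVQ and Their Regions

The nodes of a finite binary tree $T$ are named by binary words. The root is the empty word, an internal node $v$ has children $v0$ and $v1$, and the depth of $v$ is its length $|v|$. The set of leaves is $\tilde T$. Each node has a label $c_v\in\mathbb R^k$, and siblings have different labels. Write

$$H_{ab}=\{x:\|x-a\|\le\|x-b\|\}.$$

The region of the root is $\mathbb R^k$. If $v$ has region $V_v$ and $(c_{v0},c_{v1})=(a,b)$, then

$$V_{v0}=V_v\cap H_{ab},\qquad V_{v1}=V_v\cap H_{ba}.$$

The quantizer $Q_T$ passes $x$ down the tree, always to the child with the nearer label, and returns the label of the leaf reached. Ties are broken by any measurable rule.

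### B. Distortion and Rate

Let $\rho(x,y)=\phi(\|x-y\|)$, where $\phi$ is continuous and strictly increasing on $[0,\infty)$ with $\phi(0)=0$. Every distortion measure allowed in [10] has this form. The distortion and rate of $T$ under $P$ are

$$D(T,P)=\int\rho(x,Q_T(x))\,dP,\qquad R(T,P)=\sum_{v\in\tilde T}|v|\,P(V_v).$$

### C. Properties of Centroids

For a nonzero measure $\mu$, put

$$\psi_\mu(a,b)=\int\min\{\rho(x,a),\rho(x,b)\}\,d\mu,$$

$$D_1(\mu)=\min_c\psi_\mu(c,c),\qquad D_2(\mu)=\min_{a,b}\psi_\mu(a,b).$$

The minimizers are called *centroids* and *centroid pairs*, respectively. If $c\notin K$, its projection onto $K$ is strictly closer than $c$ to every point of $K$. Thus both minima may be taken over points of $K$, where they are attained, and every centroid lies in $K$. The *gain* of $\mu$ is

$$g(\mu)=\frac{D_1(\mu)-D_2(\mu)}{\mu(K)}.$$

When $\mu$ is the restriction of $P$ to $V$, this is the ratio $\Delta D^*(V)/\Delta R(V)$ of [10].

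**Lemma 1:** Let $(a,b)$ be a centroid pair for $\mu$, and suppose $g(\mu)>0$. The following statements hold, and also hold with $a$ and $b$ exchanged.

a) The set $\{x\in K:\rho(x,b)-\rho(x,a)\ge g(\mu)\}$ has positive $\mu$-measure. In particular, $a\ne b$ and $\mu(H_{ab})>0$.

b) The point $a$ is a centroid for the restriction of $\mu$ to $H_{ab}$. In particular, $a\in K$.

*Proof:* We have

$$\int(\rho(x,b)-\rho(x,a))^+\,d\mu=\psi_\mu(b,b)-D_2(\mu)\ge g(\mu)\,\mu(K),$$

so the integrand cannot be less than $g(\mu)$ almost everywhere. This proves a). For b), let $H=H_{ab}$. For every $c$,

$$\int_H\rho(x,a)\,d\mu+\int_{K\setminus H}\rho(x,b)\,d\mu=\psi_\mu(a,b)\le\psi_\mu(c,b)\le\int_H\rho(x,c)\,d\mu+\int_{K\setminus H}\rho(x,b)\,d\mu.$$

Cancel the common term. $\square$

**Lemma 2:** For each $\epsilon>0$ there is an integer $m\ge1$ such that every nonzero measure $\mu$ satisfies

$$D_1(\mu)\le(\epsilon+m\,g(\mu))\,\mu(K).\tag{1}$$

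Consequently, $g(\mu)>0$ whenever $\mu$ has a density.

*Proof:* Choose $z_1,\dots,z_m$ with $\min_i\rho(x,z_i)\le\epsilon$ for all $x\in K$. Let $c$ be a centroid for $\mu$. On $K$,

$$\rho(x,c)\le\epsilon+\sum_{i=1}^m(\rho(x,c)-\rho(x,z_i))^+.$$

The $i$th summand has integral $D_1(\mu)-\psi_\mu(c,z_i)\le g(\mu)\mu(K)$, which gives (1). If $g(\mu)=0$, then (1) for all $\epsilon$ forces $D_1(\mu)=0$, so $\mu$ is a point mass. $\square$

## III. THE GREEDY GROWING ALGORITHM

Given a distribution $P$, write $\mu_v$ for its restriction to $V_v$. The algorithm runs as follows.

1. **[Start]:** $T_0$ is a root labeled by any centroid for $P$.
2. **[Step $j\ge1$]:** Choose any leaf $v_j$ of $T_{j-1}$ that maximizes $g(\mu_v)$. If the maximum is zero, stop. Otherwise, obtain $T_j$ by giving $v_j$ two children, labeled by any centroid pair for $\mu_{v_j}$.

By Lemma 1 and induction, every $\mu_v$ is nonzero, siblings have different labels, and each label $c_v$ lies in $K$ and is a centroid for $\mu_v$.

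**Definition [Trajectory]:** A sequence $(T_0,\dots,T_r)$ obtainable in this way is a *trajectory* for $P$. Its *length* is $r$, its *split order* is $(v_1,\dots,v_r)$, and its *rate* is $R(T_r,P)$. We say that $T_r$ is *grown from* $P$.

Under a rate constraint $B\ge0$, the algorithm also stops if its next step would take the rate above $B$.

Suppose that $P$ has a density. By Lemma 2, the unconstrained algorithm never stops. Regions of distinct leaves overlap only in null sets, so

$$D(T_j,P)=\sum_{v\in\tilde T_j}D_1(\mu_v).\tag{2}$$

Step $j$ replaces the contribution $D_1(\mu_{v_j})$ by $D_2(\mu_{v_j})$, so $D(T_j,P)$ decreases with $j$.

## IV. PERFORMANCE ON A FIXED DISTRIBUTION

In this section $P$ has a density.

**Theorem 1:** Every infinite run $T_0,T_1,\dots$ of the algorithm on $P$ satisfies

a) $R(T_r,P)\to\infty$;

b) $D(T_r,P)\to0$.

In particular, the algorithm terminates under every finite rate constraint.

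The theorem follows from two lemmas, the first of which is the main step of the paper.

**Lemma 3:** For each $\epsilon>0$ there is an integer $L$, depending only on $\epsilon$, $K$, and $\phi$, with the following property. If $(T_0,\dots,T_r)$ is a trajectory for $P$ and $D(T_r,P)\ge2\epsilon$, then $T_r$ has depth at most $L$, and $r<2^L$.

*Proof:* Take $m$ from Lemma 2 and set $\eta=\epsilon/m$. For $1\le j\le r$, sum (1) over the leaves of $T_{j-1}$. By (2) and the greedy choice of $v_j$,

$$2\epsilon\le D(T_{j-1},P)\le\epsilon+m\,g(\mu_{v_j}).$$

Thus $g(\mu_v)\ge\eta$ at every internal node $v$ of $T_r$.

Since $\rho$ is uniformly continuous on $K\times K$, we can write $K=C_1\cup\dots\cup C_L$, where

$$|\rho(x,c)-\rho(y,c)|<\eta/2\qquad\text{for all }x,y\in C_i\text{ and }c\in K.\tag{3}$$

Let $N(v)$ be the number of indices $i$ for which $C_i$ meets $V_v$.

Consider an internal node $v$ with $(c_{v0},c_{v1})=(a,b)$. Lemma 1 a) provides $x\in V_v\cap K$ with $\rho(x,b)-\rho(x,a)\ge\eta$. Let $C_i$ contain $x$. By (3), $\rho(y,b)>\rho(y,a)$ for all $y\in C_i$. So $C_i$ meets $V_v$ but misses its subset $V_{v1}$, and $N(v1)<N(v)$. By symmetry, $N(v0)<N(v)$.

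The nonnegative integer $N$ is at most $L$ at the root and drops along every edge. Hence $T_r$ has depth at most $L$, and its $r+1$ leaves number at most $2^L$. $\square$

**Lemma 4:** For each $B<\infty$ there is an $\epsilon>0$, depending on $P$ and $B$, such that $R(T,P)\le B$ implies $D(T,P)\ge2\epsilon$.

*Proof:* Fix a positive integer $\ell\ge2B$. As $P$ has a density, there is a $t>0$ such that any union of at most $2^\ell$ balls of radius $t$ has probability at most $1/4$.

Let $X\sim P$ and $R(T,P)\le B$. By Markov's inequality, $X$ reaches a leaf of depth at most $\ell$ with probability at least $1/2$. There are at most $2^\ell$ such leaves. Therefore $\|X-Q_T(X)\|\ge t$ with probability at least $1/4$, and $D(T,P)\ge\phi(t)/4$. $\square$

*Proof of Theorem 1:* By Lemma 3, $D(T_r,P)<2\epsilon$ once $r\ge2^L$. As $\epsilon$ is arbitrary, b) follows. Given $B$, take $\epsilon$ from Lemma 4. Then $R(T_r,P)>B$ once $r\ge2^L$, which proves a). $\square$

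*Remark:* Since $L$ does not involve $P$, the convergence in b) is uniform over all densities on $K$ and all choices made by the algorithm.

## V. ENSEMBLE PROPERTIES OF GREEDY GROWING

The choices in Section III need not be unique. Following [10], let $\mathcal S(P,B)$ be the set of all possible outputs under rate constraints $B'\le B$. Every step strictly increases the rate, so a tree $T$ grown from $P$ is an output for $B'=R(T,P)$. Thus $\mathcal S(P,B)$ consists exactly of the trees grown from $P$ with rate at most $B$.

### A. Uniform Termination

**Theorem 2:** Let $P$ have a density and let $B<\infty$. There is an integer $M$ such that every trajectory for $P$ of rate at most $B$ has length at most $M$. In particular, the trees in $\mathcal S(P,B)$ have uniformly bounded depth.

### B. Structural Consistency

**Definition [Weak Convergence]:** Write $\mu_n\Rightarrow\mu$ if $\int f\,d\mu_n\to\int f\,d\mu$ for every continuous $f$ on $K$.

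The convergence assumed in [10] requires this for all bounded measurable $f$, and so implies weak convergence.

**Theorem 3:** Let $P_n\Rightarrow P$ be distributions, where $P$ has a density. Let $\epsilon,\delta>0$ and $B<\infty$. For all sufficiently large $n$, each trajectory for $P_n$ ending in a tree $T\in\mathcal S(P_n,B)$ is matched by a trajectory for $P$ ending in a tree $T'\in\mathcal S(P,B)$, in the following sense:

i) the two trajectories have the same split order, so $T$ and $T'$ have the same nodes;

ii) the labels of each node in $T$ and $T'$ are within distance $\epsilon$;

iii) $P\{x:\|Q_T(x)-Q_{T'}(x)\|>\epsilon\}<\delta$.

By i), the identity map on nodes is a structural isomorphism in the sense of [10]. Applying ii) with $\epsilon/2$ puts corresponding centroid pairs within $\epsilon$ in $\mathbb R^{2k}$. The statement therefore contains both Theorem 3 and Theorem 5 of [10].

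### C. Large Sample Performance

**Theorem 4:** Let $X_1,X_2,\dots$ be stationary and ergodic, with a marginal distribution $P$ that has a density. Let $\hat P_n$ be the empirical distribution of $X_1,\dots,X_n$. With probability one, the conclusion of Theorem 3 holds for $P_n=\hat P_n$, simultaneously for all $\epsilon$, $\delta$, and $B$.

## VI. TECHNICAL PRELIMINARIES

A step of the algorithm depends only on the measures at the leaves. It is therefore enough to check that a single split preserves their weak convergence.

### A. Continuity of One Split

**Lemma 5:** Let $\mu_n\Rightarrow\mu$ be nonzero measures, where $\mu$ has a density.

a) We have $g(\mu_n)\to g(\mu)$. A limit of centroids for $\mu_n$ is a centroid for $\mu$, and likewise for centroid pairs lying in $K\times K$.

b) If $(a_n,b_n)\to(a,b)$ with $a\ne b$, then the restrictions of $\mu_n$ to $H_{a_nb_n}$ converge weakly to the restriction of $\mu$ to $H_{ab}$.

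*Proof:* a) The functions $\psi_{\mu_n}$ converge pointwise to $\psi_\mu$. They are equicontinuous on $K\times K$, because $\rho$ is uniformly continuous there and $\mu_n(K)\to\mu(K)$. Hence they converge uniformly. It follows that their minima, over $K\times K$ and over its diagonal, converge, and that limits of minimizers are minimizers.

b) Let $h(x)=\|x-b\|-\|x-a\|$, and define $h_n$ similarly from $(a_n,b_n)$. Then $H_{a_nb_n}=\{h_n\ge0\}$, and $h_n\to h$ uniformly. Put $\theta(s)=\min\{s^+,1\}$. For fixed $t>0$ and large $n$,

$$\theta(h/t-1)\le\mathbf 1\{h_n\ge0\}\le\theta(h/t+2).$$

The two outer functions are continuous. As $t\downarrow0$, both tend to the indicator of $H_{ab}$ off the hyperplane $\{h=0\}$, which is $\mu$-null. Multiply by a continuous $f\ge0$, integrate against $\mu_n$, and let $n\to\infty$ and then $t\downarrow0$. Bounded convergence gives

$$\int_{H_{a_nb_n}}f\,d\mu_n\to\int_{H_{ab}}f\,d\mu.$$

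The case of general $f$ follows by linearity. $\square$

### B. Limits of Trajectories

**Lemma 6:** Let $P_n\Rightarrow P$, where $P$ has a density. Suppose that $T^n$ is grown from $P_n$ with a split order $(v_1,\dots,v_r)$ not depending on $n$, and that each label $c_v^n$ converges to a limit $c_v$. Then the tree $T$ with labels $c_v$ is grown from $P$ with the same split order. Moreover, $R(T^n,P_n)\to R(T,P)$, and $Q_{T^n}(x)\to Q_T(x)$ for $P$-almost every $x$.

*Proof:* Let $\mu_v^n$ be the restriction of $P_n$ to the region of $v$ in $T^n$. Let $T_j$ be the part of $T$ formed by the first $j$ splits. We show by induction that $(T_0,\dots,T_j)$ is a trajectory for $P$ and that $\mu_v^n\Rightarrow\mu_v$ for every leaf $v$ of $T_j$.

For $j=0$, the root label is a centroid for $P$ by Lemma 5 a). Assume the claim for $j-1$. By Lemma 5 a), the gains at the leaves of $T_{j-1}$ converge, so $v_j$ has maximal gain under $P$. The same lemma shows that the labels of its children form a centroid pair for $\mu_{v_j}$. The gain is positive by Lemma 2, so step $j$ is valid for $P$, and the two labels differ by Lemma 1 a). Lemma 5 b) now gives weak convergence at both children, completing the induction.

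In particular, the masses of the leaves converge, and so do the rates. Finally, almost every $x$ lies on none of the $r$ hyperplanes bisecting sibling labels of $T$. For such an $x$, each comparison in $T$ is strict and has the same outcome in $T^n$ when $n$ is large. Then $x$ reaches the same leaf $v$ in both trees, and $Q_{T^n}(x)=c_v^n\to c_v=Q_T(x)$. $\square$

## VII. PROOFS OF PRINCIPAL RESULTS

*Proof of Theorem 2:* Take $\epsilon$ from Lemma 4 and then $L$ from Lemma 3. The choice $M=2^L$ works. $\square$

*Proof of Theorem 3:* Suppose that for infinitely many $n$ some trajectory for $P_n$ of rate at most $B$ has no match. Take $M$ from Theorem 2, applied to $P$. If one of these trajectories is longer than $M+1$, truncate it to length $M+1$. Its rate remains at most $B$.

There are finitely many split orders of length at most $M+1$, and all labels lie in the compact set $K$. Pass to a subsequence along which the split order is constant and all labels converge. By Lemma 6, the limit is a trajectory for $P$ with the same split order and with rate at most $B$. Its length is at most $M$ by Theorem 2, so no trajectory in the subsequence was truncated.

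For large $n$ in the subsequence, this limit is a match. Conditions i) and ii) hold by construction. Condition iii) follows from Lemma 6, since almost everywhere convergence implies convergence in probability. This is a contradiction. $\square$

*Proof of Theorem 4:* Choose a countable, uniformly dense set of continuous functions on $K$. With probability one, every $X_i$ lies in $K$ and, by the ergodic theorem, $\int f\,d\hat P_n\to\int f\,dP$ for every $f$ in this set. On that event, uniform approximation gives $\hat P_n\Rightarrow P$, and Theorem 3 applies. $\square$
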